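# A Superpolynomial Lower Bound for Refutations by BDDs and Non-Negative Tensor Trains with a Shared Dynamic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic solvers refute a formula by combining binary decision diagrams (BDDs), and tensor trains have been proposed as a more compact replacement. The size of both structures depends on an order of the variables, which solvers change many times during a run. We prove a lower bound that survives such changes.

We consider refutations without new variables, in which any consequence of two stored lines may be derived and reused. Lines are Boolean functions, stored as tensor trains with non-negative real cores; this includes BDDs. The lines stored at any one time must share at most $s$ orders, which may change at every step. For each fixed $s$ we give explicit CNF formulas $\Phi_n$, of size polynomial in $n$, such that every refutation with length and TT-ranks at most $2^{n^{1/5}}$ changes its orders $n^{\Omega(\log n)}$ times.

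Such refutations hence always have superpolynomial size, and size $2^{n^{\Omega(1)}}$ if they reorder polynomially often. For tensor trains over an arbitrary field, we obtain the same bound on reorderings when the TT-ranks are at most $n^{1/5}$.

## 1 Introduction

Binary decision diagrams [3] are a standard data structure for Boolean functions. They are special cases of tensor trains, which can be exponentially more compact [18]. Vilmart [22] recently gave tensor trains over any field a unique, efficiently computable normal form. He proposed using them in place of BDDs, in particular to decide satisfiability.

This normal form is minimal only for a given order of the variables, and a bad order can cost an exponential factor. BDD packages answer this with *dynamic reordering* [19]: all diagrams in memory share one order, which is replaced when they grow too large. Solvers also *weaken* their diagrams, for instance by quantifying variables away, and they *reuse* them. To know the limits of such solvers, one needs lower bounds that allow reordering, weakening and reuse together.

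Each pair of these features has been studied. Atserias, Kolaitis and Vardi [2] introduced BDD refutations with weakening and reuse. Krajíček [15] proved an exponential lower bound for them when the order, though arbitrary, never changes (see also Segerlind [21]). Reordering makes this system strictly stronger [6]. Itsykson, Knop, Romashchenko and Sokolov [12] proved lower bounds with reordering but without weakening. Itsykson and Ovcharov [13] treated reordering algorithms that maintain a single diagram and weaken it only by quantifier elimination. Buss et al. [5] allowed weakening and a logarithmic total number of orders, for tree-like refutations, in which lines are not reused. Recent work considers lines that are structured circuits [17], and static algebraic proofs written as tensor trains in one order [11]. To our knowledge, no superpolynomial lower bound was known with weakening, reuse and unboundedly many changes of the shared order.

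*We prove such a bound, for BDDs and more generally for non-negative tensor trains. On explicit formulas, a refutation that holds a bounded number of orders at a time either has exponential size or reorders superpolynomially often.*

Here "exponential" means $2^{n^{\Omega(1)}}$. Two questions remain open. We do not treat refutations that hold unboundedly many orders at once, as the full system of [6] may. For cores with cancellations, for instance over $\mathbb F_2$, we only get a trade-off between rank and length.

The proof follows the number of falsified lines under a signed measure that does not depend on the order. One reordering multiplies this quantity by at most a factor $\Lambda$, up to a small error, so $h$ reorderings multiply it by at most $\Lambda^h$. The main step brings $\Lambda^h$ back down to $\Lambda$, using only the orders at the two ends of the period. It costs a constant factor in the size of the instance. We can therefore nest it $\Omega(\log n)$ times, in a recursion reminiscent of Savitch's [20], with $h=n^{\Omega(1)}$ at each level.

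Several ingredients are borrowed. The signed measure comes from the Sherali–Adams lower bound for the pigeonhole principle [7]. The decomposition of rectangles follows [9, 10, 14], and the deletion of error rows and columns follows [8]. Fixing variables to suit several orders goes back to Alon and Maass [1], and the use of selector variables against a well-chosen order goes back to [15, 21].

Section 2 defines the refutations and states the result. Section 3 introduces the signed measure. Section 4 gives the two operations that the recursion uses, and Section 5 carries out the recursion. Full proofs are in the appendix.

## 2 Tensor Trains and Refutations

**Definition 1.** Let $g$ be a Boolean function, $\pi=(v_1,\dots,v_N)$ an order of its variables, and $F$ a field. A *tensor train* for $g$ in the order $\pi$ consists of matrices $C_i[0],C_i[1]\in F^{r_{i-1}\times r_i}$, with $r_0=r_N=1$, such that
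$$g(v_1,\dots,v_N)=C_1[v_1]\cdots C_N[v_N].$$
The $C_i$ are its *cores* and the $r_i$ its *TT-ranks*. It is *non-negative* if $F=\mathbb R$ and no core has a negative entry.

### 2.1 BDDs and arbitrary fields as special cases

All our BDDs are ordered.

**Lemma 2.** *Suppose that, in the order $\pi$, the Boolean function $g$ has a BDD with at most $w$ nodes, or a tensor train over some field with TT-ranks at most $\log_2w$. Then it has a non-negative tensor train in that order with TT-ranks at most $w$.*

Non-negative tensor trains can be much smaller than BDDs. The hidden weighted bit function needs exponential BDDs in every order [4]. It is, however, a sum of linearly many functions with small BDDs, one for each Hamming weight.

A *rectangle* is a Cartesian product $X\times Y$. We use non-negativity only through the following known result.

**Theorem 3** (Lovász and Saks [16]; see also [23]). *Let $\rho\ge2$. Suppose that a $0/1$ matrix has real rank at most $\rho$, and that its ones are covered by $\rho$ all-one rectangles. Then it can be partitioned into $2^{O(\log^2\rho)}$ rectangles on which it is constant.*

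Both hypotheses hold for a $0/1$ matrix that is a sum of $\rho$ non-negative matrices of rank at most one.

### 2.2 Dynamic reordering

**Definition 4.** A *refutation* of a CNF $\Phi$, of *length* $\ell$, is a sequence $\mathcal M_0,\dots,\mathcal M_\ell$ of sets of Boolean functions of the variables of $\Phi$. These functions are called *lines*. We require that:

- $\mathcal M_0$ is empty, and $\mathcal M_\ell$ contains the constant $0$;
- $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{g\}$, where $g$ is a clause of $\Phi$, or is implied by $g_1\wedge g_2$ for some $g_1,g_2\in\mathcal M_t$.

An *$s$-order refutation of rank at most $r$* also comes with sets $\Pi_0,\dots,\Pi_\ell$ of at most $s$ orders each. Every line of $\mathcal M_t$ must have a non-negative tensor train with TT-ranks at most $r$ in some order of $\Pi_t$. A *reordering* is a step with $\Pi_{t+1}\ne\Pi_t$.

The set $\mathcal M_t$ is the memory of the solver at time $t$. The rule covers conjunction, existential quantification and arbitrary weakening. The case $s=1$ models a package with one shared order. The new orders need not be related to the old ones, and we do not charge for finding them or for converting the lines.

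### 2.3 The hard formulas

Fix $s\ge1$, and define the constants
$$K=144(2s+3),\qquad \beta=K^{2s+1},\qquad \kappa=10\beta .$$
Let $n$ be a power of two. The *pigeons* are $0,\dots,n$, and the *holes* are the elements of the field $\mathbb F_n$. Put $U=\mathbb F_n^{\kappa}$ and $m=|U|=n^\kappa$. For $u,v\in U$, write $\langle u,v\rangle=\sum_lu_lv_l$.

**Definition 5.** The formula $\Phi_n$ has variables $a_{i,u}$, $b_{j,v}$ and $e_{i,j}$, for $i,j\in\{0,\dots,n\}$ and $u,v\in U$. Its clauses are
$$\bigvee_u a_{i,u},\qquad\bigvee_v b_{j,v},\qquad\bigvee_j e_{i,j},$$
together with
$$\neg e_{i,j}\vee\neg a_{i,u}\vee\neg b_{j,v}\vee\neg e_{i',j'}\vee\neg a_{i',u'}\vee\neg b_{j',v'}$$
whenever $i\ne i'$ and $\langle u,v\rangle=\langle u',v'\rangle$.

The formula has polynomial size and can be written in polynomial time. It is unsatisfiable. Indeed, a model would give each pigeon $i$ some $j,u,v$ with $e_{i,j}$, $a_{i,u}$ and $b_{j,v}$ true, and $i\mapsto\langle u,v\rangle$ would inject $n+1$ pigeons into $n$ holes.

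**Theorem 6.** *For every $s\ge1$ there is $c>0$ such that the following holds for all sufficiently large powers of two $n$. Every $s$-order refutation of $\Phi_n$ with length and rank at most $2^{n^{1/5}}$ has at least $n^{c\log n}$ reorderings.*

The length is at least the number of reorderings. With Lemma 2, we get:

**Corollary 7.** *Fix $s$, and consider refutations of $\Phi_n$ whose stored lines use at most $s$ orders at any time.*

1. *Suppose the lines are BDDs or non-negative tensor trains. Then the length, or the size of some line, is $n^{\Omega(\log n)}$. With polynomially many reorderings, it is $2^{\Omega(n^{1/5})}$.*
2. *Suppose the lines are $0/1$-valued tensor trains over any field, with TT-ranks at most $n^{1/5}$. Then the same two bounds hold for the length.*

From now on $n$ is large in terms of $s$. We put
$$Q=2^{n^{0.55}},\qquad\Lambda=2^{n^{0.6}},\qquad\varepsilon=2^{-n^{0.95}},$$
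and we let $d$ be the largest integer with $\beta^{d+1}\le n^{0.01}$.

## 3 The Signed Measure

### 3.1 Instances

We give each pigeon $i$ a pair $(x_i,y_i)\in U^2$, which sends it to the hole $z_i=\langle x_i,y_i\rangle$.

**Definition 8.** An *instance* $I$ of *depth* $j\le d+1$ consists of:

- a set $P$ of at least $n/\beta^j$ *free* pigeons;
- fixed values $(x_i,y_i)$ for the other pigeons, which send them to distinct holes;
- sets $A_i,B_i\subseteq U$ of size at least $m/\beta^j$, for $i\in P$.

We write $H$ for the set of unused holes, so that $|H|=|P|-1$. The *domain* of $I$ is $\Omega=\prod_{i\in P}A_i\times\prod_{i\in P}B_i$, and $\mu$ is the uniform probability on it.

Notice that $|P|\ge n^{0.99}$ and $|A_i|,|B_i|\ge m/n^{0.01}$. A *rectangle of $I$* is a set $X\times Y\subseteq\Omega$, with *rows* $x$ and *columns* $y$. We identify sets with their indicator functions.

For $G\subseteq P$ and $z\in\mathbb F_n^P$, define
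$$p_G(z)=\frac{n^{|G|}}{|H|(|H|-1)\cdots(|H|-|G|+1)}$$
if $z$ maps $G$ injectively into $H$, and $p_G(z)=0$ otherwise. For $G\ne P$, this is the density of a uniform injection from $G$ to $H$, with respect to the uniform distribution. Set
$$\psi=\sum_{G\subsetneq P}(-1)^{|P\setminus G|+1}p_G,
\qquad
\widetilde{\mathbb E}_I[f]=\mathbb E_{(x,y)\sim\mu}\big[\psi(z)\,f(x,y)\big].$$
We drop the index $I$ when it is clear. On every proper subset of $P$, the signed density $\psi$ has the marginal of a random injection, although $P$ itself has no injection into $H$.

### 3.2 Properties of cells

A non-empty set $X$ is *$\delta$-spread* on a set of coordinates if, for every subset $J$ of them and every $\alpha\in U^J$, at most a fraction $m^{-(1-\delta)|J|}$ of $X$ satisfies $x_J=\alpha$.

A *$\delta$-cell* is a non-empty rectangle $C=X\times Y$ together with a *fixed set* $G\subseteq P$, such that $X$ and $Y$ are constant on $G$ and $\delta$-spread on $P\setminus G$. The domain is a $0.01$-cell with $G=\emptyset$. It follows that every cell satisfies
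$$\mu(C)\le m^{-|G|}.\tag{1}$$

The function $p_G$ has a constant value $p(C)$ on $C$. We call $C$ *null* if $p(C)=0$. Otherwise $1\le p(C)\le n^{|G|}$, and we write $\psi_C$ for the signed density of the pigeons $P\setminus G$ and the holes they have left. For a null cell we put $\psi_C=0$.

The first lemma evaluates the measure on a cell.

**Lemma 9.** *Let $C$ be a $0.2$-cell with fixed set $G$.*

*(a) If $|P\setminus G|\ge|P|/\beta$, then every rectangle $R\subseteq C$ satisfies $\big|\widetilde{\mathbb E}[R]-p(C)\,\mathbb E_\mu[R\,\psi_C]\big|\le\varepsilon\mu(C)$.*

*(b) If $|G|\le|P|/2$ and $C$ is not null, then $\frac13p(C)\mu(C)\le\widetilde{\mathbb E}[C]\le2p(C)\mu(C)$.*

*(c) In all cases, $-\varepsilon\mu(C)^{0.99}\le\widetilde{\mathbb E}[C]\le2\mu(C)^{0.995}$.*

In particular $\frac13\le\widetilde{\mathbb E}[1]\le2$. The next lemma splits any rectangle into cells, in such a way that the small cells lie in few rows and columns.

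**Lemma 10.** *Let $C=X_0\times Y_0$ be a $\delta$-cell with $\delta\le0.07$, and let $R\subseteq C$ be a rectangle. There are a partition of $R$ into $(2\delta+0.05)$-cells $D$, whose fixed sets contain that of $C$, and non-negative functions $\varphi$ on $X_0$ and $\varphi'$ on $Y_0$, each of mean at most $1$, such that*
$$64\,\varphi(x)\varphi'(y)\ge(|C|/|D|)^{0.01}\qquad\text{for all }(x,y)\in D.$$
*In particular, $\sum_D\mu(D)^{0.99}\le64\,\mu(C)^{0.99}$.*

As a consequence, the measure is almost non-negative on rectangles.

**Corollary 11.** *A rectangle $R$ contained in a $0.07$-cell $C$ satisfies $\widetilde{\mathbb E}[R]\ge-64\varepsilon\mu(C)^{0.99}$. Hence any two rectangles $R\subseteq R'$ satisfy*
$$-64\varepsilon\le\widetilde{\mathbb E}[R]\le\widetilde{\mathbb E}[R']+128\varepsilon.$$

## 4 Alignment and Reset

We now fix an $s$-order refutation of $\Phi_n$ with length $\ell$ and rank $r$ at most $2^{n^{1/5}}$.

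### 4.1 Aligning an instance with some orders

Let $k$ be the power of two in $[n^{0.04},2n^{0.04})$. Cut each order of the refutation into $k$ consecutive *segments*, each containing the same number of $b$-variables. For an order $\pi$, let $c^\pi_{ij}$ be the fraction of pairs $(u,v)\in U^2$ for which $a_{i,u}$ and $b_{j,v}$ lie in the same segment.

**Lemma 12.** *There is a permutation $\sigma$ of $\{0,\dots,n\}$ such that $\sum_ic^\pi_{i\sigma(i)}\le10n/k$ for every order $\pi$ of the refutation.*

Fix such a $\sigma$. A point $(x,y)$ of an instance, completed by the fixed values, defines an assignment of the variables of $\Phi_n$: the true variables are $a_{i,x_i}$, $b_{\sigma(i),y_i}$ and $e_{i,\sigma(i)}$, for all $i$. Lines thereby become functions of $(x,y)$. We let
$$f_t(x,y)=\text{the number of lines of }\mathcal M_t\text{ that are false at }(x,y).$$

A line may interleave the variables of $x$ and $y$ arbitrarily, so it need not split into few rectangles. We can obtain such a splitting by going one level deeper.

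**Proposition 13 (Alignment).** *Let $I$ be an instance of depth $j\le d$, and let $\Pi$ be a set of at most $2s$ orders of the refutation. There are instances $I'$ of depth $j+1$, whose domains are cells of $I$, and weights $\omega(I')\ge0$ of sum at most $7$, with the following properties for every $t$ such that $\Pi_t\subseteq\Pi$.*

*(a) For each $I'$ and each line of $\mathcal M_t$, the domain of $I'$ splits into at most $2^{\sqrt n}$ rectangles on which the line is constant.*

*(b) Every rectangle $T$ of $I$ satisfies $\big|\widetilde{\mathbb E}_I[Tf_t]-\sum_{I'}\omega(I')\,\widetilde{\mathbb E}_{I'}[Tf_t]\big|\le Q\varepsilon$.*

Notice that $T$ restricts to a rectangle of each $I'$.

### 4.2 Resetting the loss

The second operation starts from the information that negligible values stay small along a chain of functions. It returns a linear inequality between the two ends, whose factor does not depend on how that information was obtained.

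**Proposition 14 (Reset).** *Let $I$ be an instance, and let $2^{-n^{0.9}}\le\eta\le2^{-n^{0.8}}$. Let $g_0,\dots,g_M$, with $M\ge1$, be sums of rectangles of $I$, with at most $Q$ summands in total. Suppose that, for every $i<M$ and every rectangle $T$,*
$$\widetilde{\mathbb E}[Tg_i]\le Q\varepsilon\quad\Longrightarrow\quad\widetilde{\mathbb E}[Tg_{i+1}]\le\eta .\tag{2}$$
*Then every rectangle $T$ satisfies $\widetilde{\mathbb E}[Tg_M]\le\Lambda\,\widetilde{\mathbb E}[Tg_0]+\eta^{1/300}$.*

The reason is that, if $g_0$ is merely small on a cell, deleting a few rows and columns makes it negligible there. Hypothesis (2) then applies to the rectangle that remains. This is why all our inequalities are stated for an arbitrary rectangle $T$.

## 5 The Lower Bound

Put $h=\lceil n^{0.1}\rceil$ and $\eta_j=2^{-n^{0.9}/\beta^j}$. For $j\le d+1$, we have $\eta_j\le2^{-n^{0.89}}$.

**Proposition 15.** *Let $0\le j\le d$, and let $t\le t'$ be times with at most $h^j$ reorderings between them. Then, for every instance $I$ of depth $d-j$ and every rectangle $T$ of $I$,*
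$$\widetilde{\mathbb E}_I[Tf_{t'}]\le\Lambda\,\widetilde{\mathbb E}_I[Tf_t]+\eta_{j+1}.$$

The proof is by induction on $j$. We align $I$ with the orders at times $t$ and $t'$. On each resulting instance, we apply the induction hypothesis to $h$ shorter periods, and then reset the loss. The orders used between $t$ and $t'$ are dealt with inside these recursive calls, so their costs in depth do not add up.

*Proof of Theorem 6.* We may assume that $\mathcal M_\ell$ contains only the constant $0$. Then $f_0=0$ and $f_\ell=1$. Take the instance of depth $0$ in which all pigeons are free and $A_i=B_i=U$. If the refutation had at most $h^d$ reorderings, Proposition 15 with $j=d$ and $T=\Omega$ would give
$$\tfrac13\le\widetilde{\mathbb E}[1]\le\eta_{d+1},$$
which is false. So there are more than $h^d$ reorderings. Since $d\ge0.01\log_\beta n-2$, this is $n^{\Omega(\log n)}$. ∎

## 6 Conclusion

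We have shown that dynamic reordering of a bounded number of shared orders does not give short refutations of all formulas, even together with arbitrary weakening and reuse. This holds for BDDs and for the more succinct non-negative tensor trains.

Each restriction enters through the alignment. We need few simultaneous orders because each order costs a constant factor in the size of the instance. We need non-negativity, or small ranks, to apply Theorem 3. Removing the first restriction would give a lower bound for the full BDD proof system with weakening and reordering. Removing the second would give a superpolynomial size bound for tensor trains over $\mathbb F_2$ with dynamic reordering. We also do not know whether $n^{\Omega(\log n)}$ can be raised to an exponential bound.

## Appendix: Proofs

### Proof of Lemma 2

Consider the subfunctions obtained by fixing the first $i$ variables. In a BDD, each of them is computed by a node, so there are at most $w$. For a tensor train, they are the rows of a $0/1$ matrix of rank at most $r_i$. A row is determined by its entries in a basis of columns, so there are at most $2^{r_i}\le w$.

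Index the $i$-th bond by these subfunctions. For $i<N$, let $C_i[b]$ be the $0/1$ matrix that sends a subfunction to its restriction by $v_i=b$. Let $C_N[b]$ list the values of the last subfunctions at $v_N=b$. ∎

### Proof of Lemma 9

Let $\chi:\mathbb F_n\to\{\pm1\}$ be a non-trivial additive character. For $\xi\in\mathbb F_n^P$, put $\chi_\xi(z)=\prod_i\chi(\xi_iz_i)$.

*Character sums.* Let $C=X\times Y$, let $R=X'\times Y'\subseteq C$, and let $\xi$ have non-empty support $J\subseteq P\setminus G$. We claim that
$$\big|\mathbb E_{(x,y)\in C}[R(x,y)\,\chi_\xi(z)]\big|\le m^{-0.3|J|}.\tag{3}$$
As a matrix indexed by $(x_J,y_J)$, the function $\chi_\xi(z)$ is a Hadamard matrix, of operator norm $m^{|J|/2}$. The expectation is its bilinear form, evaluated at the vector $\alpha\mapsto\Pr_{x\in X}[x\in X',\,x_J=\alpha]$ and at the similar vector for $Y$. Each of these vectors has sum at most $1$ and entries at most $m^{-0.8|J|}$, hence Euclidean norm at most $m^{-0.4|J|}$. This proves (3).

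*The coefficients of $\psi$.* For $i\in J\subsetneq P$, averaging $p_J$ over $z_i$ gives $p_{J\setminus\{i\}}$. So the Fourier coefficient of $p_J$ at $\xi$ is the same for all $J$ with $\operatorname{supp}\xi\subseteq J\subsetneq P$. The signs of these $J$ in the definition of $\psi$ sum to $1$. It follows that:

- averaging $\psi$ over the coordinates outside $J\subsetneq P$ gives $p_J$;
- the constant coefficient of $\psi$ is $1$, and its coefficients of full support are $0$;
- all its coefficients are at most $1$ in absolute value, so $|\psi|\le n^{|P|}$.

The same facts hold for $\psi_C$, on $P\setminus G$, when $C$ is not null.

(a) Fix $z_G$ to its value on $C$. For each $J\subsetneq P\setminus G$, the functions $\psi(z_G,\cdot)$ and $p(C)\psi_C$ have the same average over the coordinates outside $J$, namely $p_{G\cup J}$. Their difference is therefore the part of $\psi(z_G,\cdot)$ made of characters with support exactly $P\setminus G$. It has at most $n^{|P|}$ coefficients, each at most $n^{|P|}$ in absolute value. By (3), the error is at most
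$$\mu(C)\,n^{2|P|}m^{-0.3|P|/\beta}=\mu(C)\,n^{-|P|}\le\varepsilon\mu(C).$$

(b) By (3), the mean of $\psi_C$ on $C$ differs from $1$ by at most $(1+nm^{-0.3})^{n+1}-1\le\frac12$. Apply (a) with $R=C$, and use $p(C)\ge1$.

(c) By (1), $\mu(C)^{0.005}\le n^{-4|G|}$. If $|G|\le|P|/2$, then (a) and (b) give $-\varepsilon\mu(C)\le\widetilde{\mathbb E}[C]\le2n^{|G|}\mu(C)$, which suffices. Otherwise,
$$|\widetilde{\mathbb E}[C]|\le n^{|P|}\mu(C)\le n^{-|P|}\mu(C)^{0.995}\le\varepsilon\mu(C)^{0.995}.\qquad∎$$

### Proof of Lemma 10

Put $\delta'=2\delta+0.05$, and write $R=X\times Y$.

*The partition.* To *spread* a set, repeat the following until nothing remains. Choose a maximal set $J$ of unfixed coordinates on which some value $\alpha$ is taken by at least a fraction $m^{-(1-\delta')|J|}$ of the remaining elements; the empty set always qualifies. Remove these elements as one part, in which $J$ is now fixed. Ties are broken by a fixed rule. By maximality, each part is $\delta'$-spread on its unfixed coordinates.

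A *round* refines a rectangle in four moves:

1. Spread its set of rows. Let $J$ be the set newly fixed in the part under consideration.
2. Split its columns according to $y_J$.
3. Spread each resulting set of columns, which fixes a set $J'$.
4. Split the rows according to $x_{J'}$.

Start from $R$, and stop on a piece after a round with $J'=\emptyset$. That piece is a $\delta'$-cell. If $g$ coordinates were newly fixed on the way to it, it was reached in at most $g+1$ rounds.

*The function $\varphi$.* The set of rows evolves in a way that depends on the columns only through the sets $J'$. Prescribe any sequence $\mathbf J=(J'_1,\dots,J'_\rho)$, with $\rho\ge1$, and perform $\rho$ rounds on the rows alone. Discard a branch if a prescribed set meets its fixed coordinates.

For $x\in X$, let $X'$ be its current part. Let $g$ be the number of coordinates newly fixed in $X'$, and $g_X$ the number of those fixed by spreading rows. Put
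$$\gamma=m^{g}\,\frac{|X'|}{|X_0|},\qquad Z=m^{\delta'g_X/2}\,\gamma^{-1/2}.$$
Put $Z=0$ outside $X$ and on discarded branches. Initially, the mean of $Z$ on $X_0$ is $\sqrt{|X|/|X_0|}\le1$.

When $X'$ is spread, let $\lambda_l$ be the fraction of $X'$ that remains just before the $l$-th part is removed. On that part, $\gamma$ is multiplied by at least $m^{\delta'|J|}\lambda_l$, so $Z$ is multiplied by at most $\lambda_l^{-1/2}$. The mean of this factor on $X'$ is
$$\sum_l(\lambda_l-\lambda_{l+1})\lambda_l^{-1/2}\le\int_0^1\lambda^{-1/2}\,d\lambda=2.$$
When $X'$ is split according to $x_{J'}$, into fractions $\lambda_\alpha$, the mean factor is $\sum_\alpha\sqrt{\lambda_\alpha m^{-|J'|}}\le1$, by Cauchy–Schwarz. Hence the final value $Z_{\mathbf J}$ has mean at most $2^\rho$. Define
$$\varphi=\sum_{\mathbf J}8^{-\rho}\,n^{-2(|J'_1|+\dots+|J'_\rho|)}\,Z_{\mathbf J}.$$
Since $\sum_{J\subseteq P}n^{-2|J|}\le2$, the mean of $\varphi$ is at most $\sum_{\rho\ge1}2^{-\rho}=1$. Define $\gamma'$ and $\varphi'$ in the same way for the columns, prescribing the sets $J$.

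*The inequality.* Let $(x,y)$ lie in a final cell $D$ with $g$ newly fixed coordinates. Keeping only the terms of the sequences that actually lead to $D$, we get
$$\varphi(x)\varphi'(y)\ge64^{-g-1}\,n^{-2g}\,m^{\delta'g/2}\,(\gamma\gamma')^{-1/2}.$$
Here $\gamma\gamma'=m^{2g}|D|/|C|$, which is at most $m^{2\delta g}$ because $C$ is a $\delta$-cell. Hence
$$(\gamma\gamma')^{-1/2}\ge(\gamma\gamma')^{-0.01}\,m^{-\delta g}=(|C|/|D|)^{0.01}\,m^{-(\delta+0.02)g}.$$
We have $\delta'/2-\delta-0.02=0.005$ and $m^{0.005}\ge64n^2$, so the claimed inequality follows. Averaging it over $C$ gives $\sum_D(|D|/|C|)^{0.99}\le64$. ∎

### Proof of Corollary 11

Split $R$ into $0.19$-cells by Lemma 10, and sum the lower bounds of Lemma 9(c). Taking $C=\Omega$ gives $\widetilde{\mathbb E}[R]\ge-64\varepsilon$ for every rectangle. Finally, $R'\setminus R$ is a disjoint union of two rectangles. ∎

### Proof of Lemma 12

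Fix $\pi$, and choose $\sigma$ uniformly. By the choice of segments, $\sum_jc^\pi_{ij}=(n+1)/k$ for every $i$. We use the inequality $N(N-1)\cdots(N-g+1)\ge(N/e)^g$. For every set $J$ of pigeons, it gives
$$\mathbb E\prod_{i\in J}c^\pi_{i\sigma(i)}\le(e/k)^{|J|}.$$
Since $2^c\le1+c$ on $[0,1]$,
$$\mathbb E\,2^{\sum_ic^\pi_{i\sigma(i)}}\le\mathbb E\prod_i\big(1+c^\pi_{i\sigma(i)}\big)\le(1+e/k)^{n+1}\le2^{5n/k}.$$
By Markov's inequality, the sum exceeds $10n/k$ with probability at most $2^{-5n/k}$. The refutation has at most $s(\ell+1)<2^{5n/k}$ orders, so some $\sigma$ suits all of them. ∎

### Proof of Proposition 13

List $\Pi$ as $\pi_1,\dots,\pi_q$ with $q=2s$, repeating orders if necessary.

*Colours.* Give each segment of each $\pi_l$ an independent uniform colour in $\{1,\dots,K\}$. Each variable then has a vector of $q$ colours. The vectors of the variables $a_{i,u}$ split $A_i$ into at most $K^q$ classes, and those of the $b_{\sigma(i),v}$ split $B_i$ likewise. A pair $(u,v)\in A_i\times B_i$ *clashes* if one of the following holds:

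- $a_{i,u}$ and $b_{\sigma(i),v}$ have the same colour in some $\pi_l$;
- the class of $u$ is less than a fraction $1/\beta$ of $A_i$, or the class of $v$ is less than a fraction $1/\beta$ of $B_i$.

Let $\theta_i$ be the fraction of clashing pairs for pigeon $i$. Take a uniform $i\in P$ and a uniform pair in $A_i\times B_i$. By Lemma 12, the two variables share a segment of $\pi_l$ with probability at most
$$n^{0.02}\cdot\frac{10n}{k\,n^{0.99}}\le10n^{-0.01}.$$
Otherwise their colours in $\pi_l$ agree with probability $1/K$. The second kind of clash has probability at most $2K^q/\beta=2/K$. We can therefore fix a colouring for which the mean of the $\theta_i$ is at most $(q+3)/K=1/144$.

*Bad points.* Call $(x,y)\in\Omega$ *bad* if the pairs of at least half of the free pigeons clash. We claim that
$$\mathbb E_\mu\big[|\psi|\,1_{\mathrm{bad}}\big]\le2^{-|P|}\le\varepsilon.\tag{4}$$
Let $W_i=144$ if $(x_i,y_i)$ clashes, and $W_i=1$ otherwise. Then $1_{\mathrm{bad}}\le12^{-|P|}\prod_iW_i$.

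For a hole $o$, the function $n\,1[z_i=o]-1$ is a signed sum of $n-1$ non-trivial characters. The function $W_i$ is constant on each of at most $K^{2q}$ rectangles that partition $\Omega$. So (3) gives
$$\mathbb E_\mu\big[n\,1[z_i=o]\,W_i\big]\le\mathbb E_\mu[W_i]+144K^{2q}nm^{-0.3}\le2+144\theta_i.$$
The same bound holds for $\mathbb E_\mu[W_i]$. Each $p_G$ with $G\ne P$ is an average of products $\prod_{i\in G}n\,1[z_i=o_i]$, and the pigeons are independent under $\mu$. By the inequality of arithmetic and geometric means,
$$\mathbb E_\mu[p_G\,1_{\mathrm{bad}}]\le12^{-|P|}\prod_{i\in P}(2+144\theta_i)\le4^{-|P|}.$$
Summing over $G$ proves (4).

*Blocks.* Split $\Omega$ according to the classes of all the $x_i$ and $y_i$. Each piece is a product set, on which it is determined which pigeons clash. Consider a piece that is not bad.

Given sets of colours $S_1,\dots,S_q$, call a free pigeon *separated* if, for every $l$, its $a$-colour in $\pi_l$ lies in $S_l$ and its $b$-colour does not. For uniformly random sets, a pigeon that does not clash is separated with probability $4^{-q}$. So we can choose the $S_l$, depending on the piece, such that the set $P'$ of separated pigeons has size at least $|P|/(2\cdot4^q)\ge|P|/\beta$.

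Split the piece into *blocks* by fixing $(x_i,y_i)$ for all $i\in P\setminus P'$. The pigeons of $P'$ do not clash, so their classes have size at least $m/\beta^{j+1}$. Each block $C$ is hence a $0.01$-cell. If it is not null, it is the domain of an instance $I'$ of depth $j+1$, with free pigeons $P'$ and signed density $\psi_C$. We give this instance the weight $\omega(I')=p(C)\mu(C)$.

*Property (a).* Consider any block, null or not, and a line stored in the order $\pi_l$. On the block, the variables that vary with $x$ lie in segments whose colour is in $S_l$. Those that vary with $y$ lie in the other segments.

Expand the tensor train over its bond indices at the $k-1$ boundaries between segments. Each term is a product of $k$ non-negative factors, each depending only on $x$ or only on $y$. The line is thus a sum of at most $r^k\le2^{2n^{0.24}}$ non-negative matrices of rank at most one. By Theorem 3, the block splits into $2^{O(n^{0.48})}\le2^{\sqrt n}$ rectangles on which the line is constant.

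*Property (b).* Let $L$ be the set where such a line is false. On each block, apply Lemma 9(a) to the rectangles that make up $T\cap L$. On the bad points, use (4). This gives
$$\Big|\widetilde{\mathbb E}_I[T\cap L]-\sum_{I'}\omega(I')\,\widetilde{\mathbb E}_{I'}[T\cap L]\Big|\le(2^{\sqrt n}+1)\,\varepsilon .$$
Summing over the at most $\ell$ lines of $\mathcal M_t$ proves (b).

The same estimate holds with $\Omega$ in place of $T\cap L$. Since $\widetilde{\mathbb E}_I[1]\le2$ and $\widetilde{\mathbb E}_{I'}[1]\ge\frac13$, the weights have sum at most $7$. ∎

### Proof of Proposition 14

Put $\tau=(16Q)^{-200}$ and $\theta=12\eta/\tau$. By (1), a cell of measure at least $\tau\theta=12\eta$ fixes at most $|P|/2$ pigeons. So Lemma 9(a) and (b) are available for such cells.

**Claim.** *Let $C$ be a non-null $0.07$-cell with $\mu(C)\ge\theta$, contained in a rectangle of $g_M$. Put $\lambda=\tau p(C)\mu(C)/4$. Then some rectangle $R$ of $g_0$ has $\widetilde{\mathbb E}[C\cap R]\ge\lambda$.*

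Notice that $\lambda\ge3\eta$. We first explain how to *clean* a rectangle $R\subseteq C$ with $\widetilde{\mathbb E}[R]<\lambda$.

Apply Lemma 10 to $R$ inside $C$. Every resulting cell $D$ with $|D|\ge\tau|C|$ is null. Indeed, if it were not, then $p(D)\ge p(C)$, because $|H|\le n$. Lemma 9(b) and Corollary 11 would then give
$$\widetilde{\mathbb E}[R]\ge\tfrac13\tau p(C)\mu(C)-128\varepsilon\ge\lambda .$$
On all the other cells, $\varphi(x)\varphi'(y)>\tau^{-0.01}/64=4Q^2$. Delete the rows with $\varphi>2Q$ and the columns with $\varphi'>2Q$. They form at most a fraction $1/(2Q)$ of the rows and of the columns of $C$. A rectangle $T'$ that avoids them meets $R$ only in null cells of measure at least $\tau\theta$. By Lemma 9(a), it satisfies $\widetilde{\mathbb E}[T'\cap R]\le\varepsilon$.

Now suppose that the claim fails. Clean $C\cap R$ for every rectangle $R$ of $g_0$. What remains of $C$ is a rectangle $T_0$ with $\widetilde{\mathbb E}[T_0g_0]\le Q\varepsilon$.

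Assume that, for some $i<M$, we have a rectangle $T_i\subseteq C$ with $\widetilde{\mathbb E}[T_ig_i]\le Q\varepsilon$. By (2) and Corollary 11, each rectangle $R$ of $g_{i+1}$ satisfies
$$\widetilde{\mathbb E}[T_i\cap R]\le\eta+64Q\varepsilon<\lambda.\tag{5}$$
If $i+1<M$, clean all these rectangles $T_i\cap R$. This leaves $T_{i+1}\subseteq T_i$ with $\widetilde{\mathbb E}[T_{i+1}g_{i+1}]\le Q\varepsilon$.

Since $C$ lies in a rectangle of $g_M$, inequality (5) for $i=M-1$ gives $\widetilde{\mathbb E}[T_{M-1}]<\lambda$. On the other hand, we cleaned at most $Q$ rectangles, so $T_{M-1}$ keeps at least half of the rows and half of the columns of $C$. It is therefore a $0.2$-cell with the same fixed values as $C$. Lemma 9(b) gives $\widetilde{\mathbb E}[T_{M-1}]\ge p(C)\mu(C)/12>\lambda$. This contradiction proves the claim.

*Summing over cells.* Let $T$ be any rectangle, and let $R'$ be a rectangle of $g_M$. Apply Lemma 10 inside $\Omega$ to split $T\cap R'$ into $0.07$-cells $C$, with $\sum_C\mu(C)^{0.99}\le64$. We bound their contributions to $\widetilde{\mathbb E}[T\cap R']$.

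- The cells with $\mu(C)<\theta$ contribute at most $128\,\theta^{0.005}$ in total, by Lemma 9(c).
- The remaining null cells contribute at most $\varepsilon$ in total, by Lemma 9(a).
- Each other cell satisfies $\widetilde{\mathbb E}[C]\le2p(C)\mu(C)\le\frac8\tau\sum_R\max(0,\widetilde{\mathbb E}[C\cap R])$ by the claim, where $R$ ranges over the rectangles of $g_0$.

For each such $R$, Corollary 11 gives
$$\sum_C\max(0,\widetilde{\mathbb E}[C\cap R])\le\widetilde{\mathbb E}[T\cap R'\cap R]+64^2\varepsilon\le\widetilde{\mathbb E}[T\cap R]+5000\varepsilon .$$
Hence
$$\widetilde{\mathbb E}[T\cap R']\le\frac8\tau\Big(\widetilde{\mathbb E}[Tg_0]+5000Q\varepsilon\Big)+128\,\theta^{0.005}+\varepsilon,$$
and the bracket is non-negative. Sum over the at most $Q$ rectangles $R'$, and use $8Q/\tau\le\Lambda$. We obtain the stated inequality, with additive term at most
$$5000\Lambda Q\varepsilon+2048\,Q^2(12\eta)^{1/200}+Q\varepsilon\le\eta^{1/300}.\qquad∎$$

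### Proof of Proposition 15

We argue by induction on $j$. Apply Proposition 13 to $I$ and $\Pi=\Pi_t\cup\Pi_{t'}$. We show that each resulting instance $I'$ satisfies
$$\widetilde{\mathbb E}_{I'}[Tf_{t'}]\le\Lambda\,\widetilde{\mathbb E}_{I'}[Tf_t]+\eta_j^{1/600}\qquad\text{for all rectangles }T\text{ of }I'.\tag{6}$$
In both cases below, we use Proposition 14 with $\eta=\eta_j^{1/2}$.

*The case $j=0$.* There is at most one reordering, so $\Pi_u\subseteq\Pi$ for all $t\le u\le t'$. By Proposition 13(a), the functions $f_t,\dots,f_{t'}$ are sums of rectangles of $I'$, with at most $(\ell+1)\ell\,2^{\sqrt n}\le Q$ summands in total. If $t=t'$, we use the chain $f_t,f_t$, for which (2) is trivial. Otherwise we use the chain $f_t,\dots,f_{t'}$. Then (2) follows from
$$\widetilde{\mathbb E}_{I'}[Tf_{u+1}]\le3\,\widetilde{\mathbb E}_{I'}[Tf_u]+65Q\varepsilon,\tag{7}$$
which we now prove.

Write $f_{u+1}=f_u-E+L$. Here $E$ counts the erased lines that are false, and $L$ is the set where the new line is false. If there is no new line, $L$ is empty, and (7) follows from Corollary 11.

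Suppose that the new line follows from two lines that are false on $L_1$ and $L_2$. Then
$$3f_u-f_{u+1}=(2f_u-L_1-L_2+E)+(L_1+L_2-L).$$
The first bracket is a sum of at most $3\ell\,2^{\sqrt n}$ rectangles. The second takes values in $\{0,1,2\}$, and is constant on the parts of a partition into at most $2^{3\sqrt n}$ rectangles. The whole is hence a sum of at most $Q$ rectangles, and Corollary 11 gives (7).

Suppose instead that the new line is a clause. Then $3f_u-f_{u+1}+L$ is a sum of at most $Q$ rectangles, so it suffices to show $\widetilde{\mathbb E}_{I'}[T\cap L]\le\varepsilon$. Our assignments satisfy all the positive clauses. A negative clause is false only where two given pigeons $i\ne i'$ take given values that send them to the same hole. If $L$ is not empty, it is therefore a $0.01$-cell whose fixed set consists of the free pigeons among $i,i'$. At least one of them is free, since the fixed pigeons use distinct holes. Either two free pigeons collide, or one uses a hole outside $H$. So the cell is null, and Lemma 9(a) applies.

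*The case $j\ge1$.* Cut $[t,t']$ into $h$ consecutive, possibly trivial, periods with at most $h^{j-1}$ reorderings each. The instance $I'$ has depth $d-(j-1)$, so the induction hypothesis applies to it on each period. For every rectangle $T$ of $I'$, we get
$$\widetilde{\mathbb E}_{I'}[Tf_{t'}]\le\Lambda^h\,\widetilde{\mathbb E}_{I'}[Tf_t]+h\Lambda^h\eta_j .$$
We have $\Lambda^h\le2^{2n^{0.7}}$ and $Q\varepsilon\le\eta_j\le2^{-n^{0.89}}$. So the chain $f_t,f_{t'}$ satisfies (2) with $\eta=\eta_j^{1/2}$. By Proposition 13(a), its two members are sums of at most $Q$ rectangles of $I'$ in total. Proposition 14 now gives (6).

*Averaging.* Multiply (6) by $\omega(I')$ and sum over $I'$. By Proposition 13(b), every rectangle $T$ of $I$ satisfies
$$\widetilde{\mathbb E}_I[Tf_{t'}]\le\Lambda\,\widetilde{\mathbb E}_I[Tf_t]+7\eta_j^{1/600}+(\Lambda+1)Q\varepsilon .$$
Since $\beta\ge1000$, the additive term is at most $\eta_j^{1/\beta}=\eta_{j+1}$. ∎
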